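# Average-Case Complexity of Image Space Branch and Bound for a Class of Random Multiplicative Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the random problem on which image space algorithms for multiplicative programming are tested. It minimizes a product of a fixed number $p\ge2$ of linear functions with uniform random coefficients, under $m$ random constraints in $n\to\infty$ bounded variables. With probability at least $1-2^{-m}-o(1)$, one linear program gives an asymptotically optimal solution. The cost of proving $\varepsilon$-optimality, however, depends on the shape of the constraint matrix. If $m\ge n/2$, then outside an event of vanishing probability the expected number of branch and bound iterations is $O(\ln(2/\varepsilon))$, uniformly in $m$ and $n$. If $m\le n/(\ln n)^{3p}$, then with probability at least $1-2^{-m}-o(1)$ the smallest certificate of $\varepsilon$-optimality in the image space has $\Theta((\ln(n/m)/\sqrt\varepsilon)^{p-1})$ halfspaces, for all $\varepsilon$ between $(\ln n)^3(mn)^{-1/4}$ and a small constant. This is the worst-case order for the given bound on the ranges of the factors. For smaller $\varepsilon$, these instances need at least $(mn)^{(p-1)/8}$ iterations up to logarithmic factors.

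## 1. Introduction

We study the random multiplicative programming problem

$$
(\mathrm{RP})\qquad \min\ \phi(x)=\prod_{j=1}^p c_j^Tx\qquad\text{s.t.}\quad x\in X=\{x\in[0,1]^n: Ax\le b\}.
$$

The entries $c_{ji}$ are uniform on $[0,1]$, the entries of $A\in\mathbb R^{m\times n}$ are uniform on $[-1,1]$, and all are independent. The right-hand side is $b=A\mathbf 1+2\eta$, where $\eta\in[0,1]^m$ is any vector independent of these entries. This is Problem 1 of Zhou, Li, Gao, and Hou [1], who take it from Zhang et al. [2].

Minimizing a product of linear functions is NP-hard already for $p=2$ [3]. Kuno et al. [4] reduced the problem to a search over weighted sums of the factors. Goyal and Ravi [5] gave an approximation scheme for fixed $p$. Image space branch and bound methods were developed in [1, 2, 6], among other papers. Konno et al. [7] obtained polynomial average bounds for parametric simplex methods with two factors, and Kelner and Nikolova [8] obtained smoothed bounds for low-rank quasi-concave minimization. The cluster analysis of Wechsung et al. [9] estimates the number of boxes near a fixed minimizer. To our knowledge, no earlier work determines the cost of branch and bound on (RP), although algorithms are compared on it.

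Zhou et al. [1] state an iteration bound that is logarithmic in $1/\varepsilon$, and they test their algorithm on (RP) with $m=n/2$. This suggests a question: is the algorithm really logarithmic on its own test problem, and would it remain so for other shapes of $A$? We prove the following, for fixed $p\ge 2$ and $n\to\infty$.

(1) For every $m$, with probability at least $1-2^{-m}-o(1)$, minimizing the sum of the factors minimizes their product up to a factor $1+o(1)$ (Theorem 1).

(2) For $m\ge n/2$, outside an event of vanishing probability, the algorithm of [1] takes $O(\ln(2/\varepsilon))$ iterations in expectation. The constant depends only on $p$ (Theorem 2).

(3) For $m\le n/(\ln n)^{3p}$, with probability at least $1-2^{-m}-o(1)$, a large part of the boundary of the image set almost coincides with a level set of the objective (Theorem 3). Certifying optimality then has worst-case cost for tolerances between $(\ln n)^3(mn)^{-1/4}$ and a small constant, and the logarithmic bound fails (Theorem 4).

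The closest precedents for (3) concern random graphs. Frieze and Tkocz [10] found an asymptotically hyperbolic trade-off between the weight and the cost of a spanning tree. Frieze et al. [11] showed, up to constant factors, that the product of the cost budgets controls the optimum for paths, matchings, and tours. The underlying fact, which we also use, is that the lower tail of a weighted sum of uniform variables depends only on the product of the weights. We need a polynomially small relative error, for a polytope whose right-hand side depends on its matrix. We also use an inequality of Yu [12] and a deferred-decision argument of the kind familiar from smoothed analysis [13].

Section 2 treats the weighted linear programs and proves (1). Section 3 states the algorithm and proves (2) and (3). Section 4 discusses the consequences for numerical experiments, and Section 5 concludes.

## 2. Equivalent Problem and Its Linear Subproblems

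Throughout, $n$ is sufficiently large and $L=\ln n$. The positive constants $\kappa$ and $C$ depend only on $p$ and may change from line to line. All $o(1)$ terms are uniform in $m$. We write $|\cdot|$ for the Euclidean norm or the cardinality, $v^\pm=\max\{\pm v,0\}$, and $A_i$ for column $i$ of $A$. Functions of vectors act coordinatewise. The standard concentration, symmetrization, and contraction inequalities that we use are in [14].

Let $T=\{(c_1^Tx,\dots,c_p^Tx):x\in X\}$ be the image set. It is nonempty because $\mathbf 1\in X$. If $0\notin X$, then almost surely $T\subset\mathbb R^p_{>0}$, and (RP) is equivalent to

$$
\Psi^*=\min_{t\in T}\Psi(t),\qquad \Psi(t)=\sum_{j=1}^p\ln t_j .
$$

A solution is *$\varepsilon$-optimal* if its value is at most $\Psi^*+\varepsilon$.

Let $H=\{z\in\mathbb R^p:\mathbf 1^Tz=0\}$, let $\Pi$ be the orthogonal projection onto $H$, and put $\zeta(t)=-\Pi\ln t$. Thus $t=e^{\Psi(t)/p}e^{-\zeta(t)}$. Every point of $H$ is within $ph$ of the lattice $\Lambda_h=H\cap h\mathbb Z^p$. Following [4], for $z\in H$ we define

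$$
s_i(z)=\sum_{j}e^{z_j}c_{ji},\qquad V(z)=\min_{x\in X}\sum_i s_i(z)x_i,\qquad F(z)=p\ln\frac{V(z)}p .
$$

Let $x(z)$ be the lexicographically smallest minimizer, let $t(z)$ be its image, and put $y_j(z)=e^{z_j}t_j(z)$.

**Lemma 1.** *Let $T\subset\mathbb R^p_{>0}$ be compact and $z\in H$.*

*(i) $\Psi^*\le\Psi(t(z))\le F(z)$.*

*(ii) For every $t>0$, $\;p\ln\big(\frac1p\sum_je^{z_j}t_j\big)\le\Psi(t)+\frac p2|z-\zeta(t)|^2$. In particular, $F(\zeta(t^*))=\Psi^*$ for a minimizer $t^*$.*

*(iii) If $F(z)\le\Psi^*+\Delta$ with $\Delta=O(1)$, then $y_j(z)=e^{\Psi^*/p}(1+O(\sqrt\Delta))$ for all $j$.*

*Proof.* Part (i) is the arithmetic–geometric mean inequality. For (ii), put $d=z-\zeta(t)\in H$, so that $e^{z_j}t_j=e^{\Psi(t)/p}e^{d_j}$. The function $\ln(\frac1p\sum e^{d_j})$ on $H$ vanishes to first order at $0$ and has Hessian at most the identity. For (iii), write $y_j(z)=e^{\Psi^*/p}e^{v_j}$. Then $\sum v_j\ge0$ and $\sum e^{v_j}\le p+C\Delta$. Hence $\sum(e^{v_j}-1-v_j)\le C\Delta$, which gives $|v_j|\le C\sqrt\Delta$. ∎

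For $\tau>0$, let $V_\tau(z)\le V(z)$ be the optimal value when each $s_i(z)$ is replaced by $\min\{s_i(z),\tau\}$. Both $\ln V$ and $\ln V_\tau$ are $1$-Lipschitz in the maximum norm. Put

$$
\bar\tau=\min\{\tau,1\},\qquad \omega=\bar\tau\ln(e/\bar\tau),\qquad D_\tau=\{z\in H: e^{z_j}\ge\bar\tau\text{ for all }j\}.
$$

**Lemma 2.** *Fix a nonempty compact set $X\subset[0,1]^n$ and $\tau\ge1/n$. Let $M_\tau$ be a median of $V_\tau(0)$, and suppose that $\rho_\tau:=(\omega L/M_\tau)^{1/2}\le\kappa$. Then, with probability at least $1-C/n$,*

$$
\Psi^*\ge p\ln(M_\tau/p)-C\rho_\tau\qquad\text{and}\qquad V_\tau(z)\le M_\tau(1+C\rho_\tau)\quad\text{for all }z\in D_\tau .
$$

*Proof.* Write $c_{ji}=\Phi(G_{ji})$, where the $G_{ji}$ are independent standard normal variables with distribution function $\Phi$. We use the standard estimate $\Phi'^2\le C\Phi^2\ln(e/\Phi)$. Where $s_i(0)<\tau$, it gives

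$$
\big|\nabla_G\sqrt{s_i(0)}\big|^2\le \frac{C}{s_i(0)}\sum_jc_{ji}^2\ln(e/c_{ji})\le C\omega ,
$$

because $u\ln(e/u)$ increases on $(0,1]$. So $U_i=\sqrt{\min\{s_i(0),\tau\}}$ is a $C\sqrt\omega$-Lipschitz function of column $i$ of $G$. Since $0\le x_i\le1$, the quantity $\sqrt{V_\tau(0)}=\min_x(\sum x_iU_i^2)^{1/2}$ is $1$-Lipschitz in $U$. Gaussian concentration now gives, for any fixed $B$ and a suitable $C$,

$$
\Pr\big(|V_\tau(0)/M_\tau-1|>C\rho_\tau\big)\le n^{-B}. \tag{1}
$$

Yu [12, Corollary 1] proved that $\Pr(s_i(z)\le v)\le\Pr(s_i(0)\le v)$ for all $z\in H$ and all $v$. By independence and monotonicity, $V_\tau(z)$ is stochastically at least $V_\tau(0)$. Hence the lower tail bound in (1) holds for every $z\in H$.

For $z\in D_\tau$, the volume of a simplex gives

$$
\Pr(s_i(z)\le v)=v^p/p!\qquad(0\le v\le\bar\tau). \tag{2}
$$

Therefore $V_\tau(z)$ has the same law as $V_\tau(0)$, and (1) holds at $z$. (If $\tau\ge1$, then $D_\tau=\{0\}$.)

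Take a union bound over $1/n$-nets of $D_\tau$ and of $\{z\in H:\|z\|_\infty\le2L\}$. These nets have $n^{O(1)}$ points. Since $M_\tau\le pn\bar\tau$, we have $1/n\le C\rho_\tau$, so the bounds extend from the nets to the sets. Finally, with probability at least $1-p/n$, all $c_{ji}\ge n^{-2}$. Then $\|\zeta(t^*)\|_\infty\le2L$, and Lemma 1(ii) gives the bound on $\Psi^*$. ∎

We return to (RP) and put $K=\sqrt{mn}$ and $\delta=\sqrt{m/n}$. Since $b$ depends on $A$, we need the following observation.

Fix a set $I'$ of columns, and condition on $r'=\sum_{i\in I'}A_i$ and on all data outside the submatrix $A_{I'}$. The rows of $A_{I'}$ remain independent, and each row is exchangeable. So for any vector $\lambda$ determined by the conditioning and any $i\in I'$, Hoeffding's inequality gives

$$
\Pr\Big(|\lambda^TA_i|>|\lambda|\big(|r'|/|I'|+u\big)\Big)\le2e^{-u^2/2}. \tag{3}
$$

**Lemma 3.** *Let $1\le m\le n$. With probability at least $1-2^{-m}-o(1)$, the following hold:*

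*(i) $|b|\le K\sqrt L$;*

*(ii) given $X$, $\;M_\tau\ge\kappa K\delta^{1/p}L^{-3/2}$ for every $\tau\ge(\delta/(12L))^{1/p}$;*

*(iii) $T\subset[m/(72L^2),\,n]^p$.*

*Proof.* Let $r=A\mathbf 1$. Since $\mathbb E|r|^2=K^2/3$, we have $|r|\le K\sqrt L/2$ with probability $1-o(1)$. This gives (i).

By the central limit theorem, each row independently satisfies $r_k\le-2-\sqrt nL^{-1/4}$ with probability $\frac12-o(1)$. At least $m/\sqrt L$ rows do so, except with probability $2^{-m}+o(1)$. Indeed, for $m\le\sqrt L$ one row suffices, and for larger $m$ we use Chebyshev's inequality. Then $|b^-|\ge K/\sqrt L$.

Apply (3) to all columns, with $\lambda=b^-/|b^-|$ and $u=2\sqrt L$. Except with probability $o(1)$, it gives $\max_i|\lambda^TA_i|\le3\sqrt L$. Every $x\in X$ satisfies $\lambda^TAx\le\lambda^Tb=-|b^-|$, and hence

$$
\mathbf 1^Tx\ge k_0:=K/(3L).
$$

Let $v=(k_0/(4n))^{1/p}\le\tau$. By (2) and Markov's inequality, with probability at least $3/4$ at most $k_0/2$ of the numbers $s_i(0)$ are below $v$. Thus $M_\tau\ge vk_0/2$, which gives (ii). By Chernoff's bound, with probability $1-o(1)$ each $c_j$ has at most $k_0/2$ entries below $k_0/(4n)$. Then $c_j^Tx\ge k_0^2/(8n)$ on $X$, which gives (iii). ∎

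**Theorem 1.** *(i) Fix any nonempty compact $X\subset[0,1]^n$, and suppose that a median $M$ of $V(0)$ satisfies $M\ge CL$. With probability at least $1-C/n$, the minimizer $x(0)$ of $\sum_jc_j^Tx$ is $C\sqrt{L/M}$-optimal for the product.*

*(ii) For (RP) with any $m\ge1$, the point $x(0)$ is $CL^{5/4}n^{-1/8}$-optimal with probability at least $1-2^{-m}-o(1)$.*

*Proof.* For (i), use Lemma 2 with $\tau=p$, for which $V_\tau(0)=V(0)$ and $\omega=1$, and then Lemma 1(i). For (ii), Lemma 3(ii) gives $M\ge\kappa n^{1/4}L^{-3/2}$. When $m>n$, we apply that lemma to the first $n$ constraints. ∎

**Remark 1.** The term $2^{-m}$ is necessary. With at least this probability $b\ge0$, so that $x=0$ is feasible and the problem is trivial.

## 3. Algorithm and Its Complexity

### 3.1. Algorithmic Statement

Let $T^0=[l^0,u^0]$ be the smallest box containing $T$. For a box $B=[l,u]$, let $\ell_B(t)$ be the sum of the secants of $\ln t_j$ over $[l_j,u_j]$. On $B$,

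$$
0\le\Psi(t)-\ell_B(t)\le\sum_j\frac{(u_j-l_j)^2}{8l_j^2}. \tag{4}
$$

Put $LB(B)=\min\{\ell_B(t):t\in T\cap B\}$, which is $+\infty$ if $T\cap B$ is empty. For (RP), the algorithm of [1] is as follows.

**Step 0.** Make $T^0$ active and compute $LB(T^0)$. Throughout, $UB$ is the smallest value of $\Psi$ at the minimizers of the relaxations solved so far.

**Step 1.** Select an active box $B$ with the smallest lower bound. Stop if $UB-LB(B)\le\varepsilon$.

**Step 2.** Bisect a longest edge of $B$. Replace each half by a possibly empty sub-box containing all its points with $\Psi\le UB$. This includes the accelerating method of [1].

**Step 3.** Replace $B$ by the new boxes, solve their relaxations, discard boxes with $LB>UB$, and return to Step 1.

Let $N(\varepsilon)$ be the number of bisections. A global minimizer is never removed, so every selected box has $LB(B)\le\Psi^*$.

An *$\varepsilon$-certificate* is a family of closed halfspaces, each containing $T$, such that every $t>0$ in their intersection satisfies $\Psi(t)\ge\Psi^*-\varepsilon$. Let $S(\varepsilon)$ be the smallest size of such a family.

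**Lemma 4.** *Let $T\subset\mathbb R^p_{>0}$ be any nonempty polytope and $0<\varepsilon\le1$.*

*(i) $N(\varepsilon)\ge S(\varepsilon)-2p-1$, and this holds for every branching rule.*

*(ii) If $u^0_j/l^0_j\le R$ for all $j$, where $R\ge e$, then $S(\varepsilon)\le C(\ln R/\sqrt\varepsilon)^{p-1}$.*

*Proof.* (i) At termination there are at most $N(\varepsilon)+1$ boxes that were not bisected, and each has $LB(B)\ge\Psi^*-\varepsilon$. Every point of $T^0$ outside them was removed in Step 2 and has $\Psi>\Psi^*$.

If $B\cap T=\emptyset$, choose a halfspace that contains $T$ and misses $B$. Otherwise, linear programming duality gives a vector $\nu$ with

$$
LB(B)=\min_{t\in T}\nu^Tt+\min_{t\in B}\big(\ell_B(t)-\nu^Tt\big).
$$

Every $t\in B$ with $\nu^Tt\ge\min_{t'\in T}\nu^Tt'$ then has $\Psi(t)\ge\ell_B(t)\ge LB(B)$. These halfspaces, together with the $2p$ defining $T^0$, form a certificate.

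(ii) We use the classical square-root grid (compare [15]). Put $h=\sqrt\varepsilon/p^{3/2}$. Take the halfspaces defining $T^0$, and the halfspaces $\sum_je^{z_j}t_j\ge V(z)$ for all $z\in\Lambda_h$ within $ph$ of $\zeta(T^0)$. Their number is at most $C(\ln R/\sqrt\varepsilon)^{p-1}$. If $t$ lies in all of them and $z$ is the lattice point nearest to $\zeta(t)$, then Lemma 1 gives $\Psi(t)\ge F(z)-\varepsilon\ge\Psi^*-\varepsilon$. ∎

### 3.2. Complexity When $m\ge n/2$

We first show that every feasible point must use many expensive variables. Put $Z=\{z\in H:|z|\le\sqrt p\ln400+p\}$ and $\theta=1/(80p)$, and define

$$
W(z)=\sum_je^{z_j},\qquad J(z)=\Big\{i:\ \tfrac12+\theta\le \frac{s_i(z)}{W(z)}\le1-\theta\Big\}.
$$

**Lemma 5.** *Let $m\ge n/2$. There is an event $\mathcal G$ of probability $1-o(1)$ on which $T\subset[n/400,n]^p$ and*

$$
\sum_{i\in J(z)}x_i^2\ge\kappa n\qquad\text{for all }x\in X,\ z\in Z. \tag{5}
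$$

*Proof.* We use only the first $\lceil n/2\rceil$ rows $a^k$ of $A$. Put $r_k=\mathbf 1^Ta^k$, $\pi_k=12r_k^-/n$, and $g=-\sum_k\pi_ka^k$. Adding the constraints with multipliers $\pi_k$ gives

$$
g^Tx\ge\mathbf 1^Tg-2\sum_k\pi_k\qquad(x\in X).
$$

Since $\mathbb E(r_k^-)^2=n/6$ and $\mathbb Er_k^4\le Cn^2$, we have, in probability,

$$
\mathbf 1^Tg=\frac{12}n\sum_k(r_k^-)^2=n+o(n),\qquad\sum_k\pi_k^2=12+o(1),\qquad\sum_k\pi_k=o(n).
$$

The component of $g$ orthogonal to $\mathbf 1$ is $-\sum_kf_k$, where $f_k=\pi_k(a^k-r_k\mathbf 1/n)$. The $f_k$ are independent. By exchangeability of the coordinates, each has mean zero and covariance a multiple of the projection onto $\mathbf 1^\perp$. This multiple is $O(1/n)$, since $\mathbb E|f_k|^2\le24$. Consequently $\sum_{k\ne l}f_k^Tf_l$ has mean zero and variance $O(n)$.

Also, $\sum_k|f_k|^2\le\max_k|a^k|^2\sum_k\pi_k^2=4n+o(n)$ in probability. Thus $|g|^2\le5n+o(n)$. Using $\sum g_i^+\le(\mathbf 1^Tg+\sqrt n|g|)/2$, we obtain with probability $1-o(1)$

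$$
g^Tx\ge0.99n\ \ (x\in X),\qquad|g|^2\le6n,\qquad\sum_ig_i^+\le1.62n. \tag{6}
$$

By the Cauchy–Schwarz inequality, $\mathbf 1^Tx\ge|x|^2\ge0.16n$ on $X$. With probability $1-o(1)$, each $c_j$ has at most $0.08n$ entries below $0.04$. Then $c_j^Tx\ge n/400$ on $X$.

Define $J'(z)$ like $J(z)$, with $2\theta$ in place of $\theta$. The ratio $s_i(z)/W(z)$ is symmetric about $1/2$ and has density at most $p$, so $\Pr(i\notin J'(z))\le0.55$. The costs are independent of $A$. Given (6), Hoeffding's inequality therefore yields $\sum_{i\notin J'(z)}g_i^+\le0.94n$, except with probability $e^{-\kappa n}$. In that case

$$
\sum_{i\in J'(z)}g_i^+x_i\ge0.05n,\qquad\text{and so}\qquad \sum_{i\in J'(z)}x_i^2\ge\kappa n\quad(x\in X).
$$

The ratios $s_i(z)/W(z)$ are uniformly Lipschitz in $z$. Hence there is a subset of $Z$ of bounded size such that each $J(z)$ contains $J'(z')$ for some $z'$ in this subset. A union bound finishes the proof. ∎

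**Lemma 6.** *Let $m\ge n/2$, $z\in Z$, and $0<h\le1$. For any fixed $C_0$, with constants that may also depend on $C_0$,*

$$
\Pr\big(\mathcal G\text{ and }|\Pi y(z)|\le C_0hn\big)\le C\min\{1,h\sqrt n\}^{p-1}\exp\big(-\kappa\sqrt n\,(|z|-Ch)^+\big).
$$

*Proof.* Put $w=e^z$ and $\xi_i=(w_jc_{ji})_{j}$. Condition on $A$, $b$, and the sums $s_i=s_i(z)$. This determines $x=x(z)$ and $J(z)$. On $\mathcal G$ this $x$ satisfies (5), so it suffices to bound the conditional probability when it does.

The vectors $\xi_i$ are now independent, and $\xi_i$ is uniform on the slice $\{\xi\in\prod_j[0,w_j]:\mathbf 1^T\xi=s_i\}$. Moreover, $y(z)=\sum_ix_i\xi_i$.

Choose distinct indices $j,k$ with $z_j$ largest and $z_k$ smallest, so that $w_j-w_k\ge\kappa|z|$. Given the other coordinates of $\xi_i$, the sum $Y=\xi_{ij}+\xi_{ik}$ is fixed and $\xi_{ij}$ is uniform on $[(Y-w_k)^+,\min\{Y,w_j\}]$. The conditional mean of $\xi_{ij}-\xi_{ik}$ is therefore

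$$
\min\{(Y-w_k)^+,\ w_j-w_k\}\ge0. \tag{7}
$$

For $i\in J(z)$, the slice has bounded diameter and contains a $(p-1)$-dimensional ball of radius $\kappa$ around $s_iw/W(z)$. At this center $Y\ge(1+2\theta)w_k$, so we may assume that $Y\ge w_k+\kappa$ on the ball. Hence, for $i\in J(z)$, the covariance of $\xi_i$ is at least $\kappa I$ on $H$, and (7) gives $\mathbb E(\xi_{ij}-\xi_{ik})\ge\kappa|z|$.

By (5) and (7), the mean $\bar y$ of $\Pi y(z)$ satisfies $|\bar y|\ge\kappa n|z|$, and its covariance on $H$ lies between $\kappa nI$ and $CnI$. It is also log-concave, being a sum of independent log-concave vectors.

Every log-concave density on $\mathbb R^d$ with mean zero and identity covariance is at most $C_de^{-\kappa_d|u|}$ [16, Theorem 2]. The density of $\Pi y(z)$ is therefore at most

$$
Cn^{-(p-1)/2}\exp(-\kappa|u-\bar y|/\sqrt n).
$$

Integrating over $|u|\le C_0hn$ proves the lemma. ∎

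**Theorem 2.** *Let $m\ge n/2$, and let $\mathcal G$ be the event of Lemma 5, which has probability $1-o(1)$. For all $0<\varepsilon\le1$,*

$$
\mathbb E\big[N(\varepsilon)\mathbf 1_{\mathcal G}\big]\le C\ln(2/\varepsilon).
$$

*Proof.* Assume that $\mathcal G$ holds. For $h\in\{1,\frac12,\frac14,\dots\}$, say that a bisected box has *class $h$* if its longest edge lies in $(nh/2,nh]$. By (4), the minimizer $t$ of its relaxation satisfies

$$
UB\le\Psi(t)\le LB(B)+Ch^2\le\Psi^*+Ch^2 .
$$

Since the algorithm did not stop, $Ch^2>\varepsilon$. So only $C\ln(2/\varepsilon)$ classes occur.

Choose $z\in\Lambda_h$ within $ph$ of $\zeta(t)$; then $z\in Z$. Lemma 1(ii) gives $F(z)\le\Psi^*+Ch^2$, and Lemma 1(iii) gives $|\Pi y(z)|\le C_0hn$. Also, $t$ is within $Cnh$ of the point $e^{\Psi^*/p}e^{-z}$. Let $Q_h$ be the number of $z\in\Lambda_h\cap Z$ with $|\Pi y(z)|\le C_0hn$.

We claim that there are at most $CQ_h$ boxes of class $h$. Step 2 can make boxes thin, so we pack larger sets. Give the root the *territory* $\mathbb R^p$. Whenever a box is bisected, split its territory between the two children by the same hyperplane. Each box lies in its territory.

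Every cut made at an ancestor of a box of class $h$ bisected an edge longer than $nh/2$. So all edges of the territory of such a box exceed $nh/4$, and the territory contains a cube of side $nh/4$ that contains the point $t$ above. The boxes of class $h$ with no descendant of class $h$ have territories with disjoint interiors. Their cubes lie in $Q_h$ balls of radius $Cnh$, so there are at most $CQ_h$ of them.

Any path of the tree contains at most $p$ boxes of class $h$, because each of their bisections reduces a new edge to at most $nh/2$. This proves the claim.

Finally, Lemma 6 gives

$$
\mathbb E[Q_h\mathbf 1_{\mathcal G}]\le C\min\{1,h\sqrt n\}^{p-1}\sum_{z\in\Lambda_h}e^{-\kappa\sqrt n(|z|-Ch)^+}\le C,
$$

since the sum is at most $C\max\{1,(h\sqrt n)^{-(p-1)}\}$. Summing over the classes proves the theorem. ∎

### 3.3. Complexity When $m\le n/(\ln n)^{3p}$

In this range the weighted linear programs can avoid expensive variables altogether. Put

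$$
v_0=(50\,p!\,\delta\sqrt L)^{1/p},\qquad\tau=48Lv_0,\qquad\rho=L^3(mn)^{-1/4}.
$$

The assumption on $m$ gives

$$
1/n\le\tau\le C(m/n)^{1/(12p)}<1. \tag{8}
$$

**Lemma 7.** *Let $m\le n/L^{3p}$. For each fixed $z\in D_\tau$,*

$$
\Pr\big(|b|\le K\sqrt L\text{ and }V(z)\ne V_\tau(z)\big)\le e^{-\kappa L^2}.
$$

*Proof.* Write $s_i=s_i(z)$, $I=\{i:s_i<\tau\}$, $I_0=\{i:s_i<v_0\}\subset I$, and $n_0=|I_0|$. Each estimate below fails with probability at most $e^{-\kappa L^2}$. By (2) and Chernoff's bound, $n_0\ge25K\sqrt L$ and $|I^c|\ge n/3$. In particular, $n_0/m\ge L^3$. Condition on the costs.

We first show that

$$
\sum_{i\in I_0}(-q^TA_i)^+\ge n_0/12\qquad\text{for all unit vectors }q. \tag{9}
$$

The variable $q^TA_i$ is symmetric, with second moment $1/3$ and fourth moment at most $1/3$. Hölder's inequality gives $\mathbb E(-q^TA_i)^+\ge1/6$. By symmetrization and contraction, the supremum over $q$ of the amount by which the sum falls below its mean has expectation at most $2\sqrt{n_0m/3}\le n_0/24$. Changing one column changes this supremum by at most $\sqrt m$. By McDiarmid's inequality, it exceeds its expectation by $n_0/24$ with probability at most $e^{-\kappa n_0/m}$. This proves (9).

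Now restrict the linear program by setting $x_i=0$ for $i\notin I$. Its dual is to maximize, over $\lambda\ge0$, the function

$$
\Gamma(\lambda)=-\lambda^Tb-\sum_{i\in I}(-\lambda^TA_i-s_i)^+ .
$$

If $|b|\le K\sqrt L\le n_0/24$, then (9) gives

$$
\Gamma(\lambda)\le|\lambda||b|-|\lambda|n_0/12+v_0n_0\le n_0\big(v_0-|\lambda|/24\big).
$$

Since $\Gamma(0)=0$, the maximum is attained, and every maximizer has $|\lambda|\le24v_0$. Let $\lambda$ be the maximizer of least norm. By duality, the restricted program is feasible with value $\Gamma(\lambda)$. Thus $\Gamma(\lambda)\ge V(z)$.

The vector $\lambda$ depends on the columns outside $I$ only through their sum $r'$. By Hoeffding's inequality, each coordinate of $r'$ is at most $L\sqrt n$ in absolute value. Hence $|r'|/|I^c|\le3L\delta\le L$. Applying (3) with $I'=I^c$ and $u=L$, we obtain

$$
|\lambda^TA_i|\le2L|\lambda|\le\tau\qquad(i\notin I).
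$$

These columns all have truncated cost $\tau$, so they contribute nothing to the dual objective of the truncated program at $\lambda$. Weak duality gives $V_\tau(z)\ge\Gamma(\lambda)\ge V(z)\ge V_\tau(z)$. ∎

**Theorem 3.** *Let $1\le m\le n/L^{3p}$. With probability at least $1-2^{-m}-o(1)$, we have $u_j^0/l_j^0\le(n/m)^2$ for all $j$, and*

$$
\Psi^*\le F(z)\le\Psi^*+\rho\qquad\text{for all }z\in H\text{ with }|z|\le\kappa\ln(n/m).
$$

*In particular, each of these weighted linear programs gives a $\rho$-optimal solution.*

*Proof.* Work on the event of Lemma 3. Its part (iii) gives the bound on the ranges. Since $\omega\le\tau L\le C\delta^{1/p}L^{9/4}$, its part (ii) gives $\rho_\tau^2\le CL^{19/4}/K$. So $\rho_\tau=o(\rho)$.

Apply Lemma 2 conditionally on $X$, and apply Lemma 7 at every point of a fixed $1/n$-net of $D_\tau$. Except with probability $o(1)$, we obtain $F(z)\le\Psi^*+C\rho_\tau$ on the net. By the Lipschitz property of $\ln V$, the same holds on all of $D_\tau$. By (8), $D_\tau$ contains the stated ball. ∎

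**Theorem 4.** *There is $\varepsilon_0>0$, depending only on $p$, with the following property. Let $1\le m\le n/L^{3p}$. On the event of Theorem 3, for all $0<\varepsilon\le\varepsilon_0$,*

$$
\kappa\left(\frac{\ln(n/m)}{\sqrt{\varepsilon+\rho}}\right)^{p-1}\le S(\varepsilon)\le C\left(\frac{\ln(n/m)}{\sqrt\varepsilon}\right)^{p-1}.
$$

*The lower bound also holds for $N(\varepsilon)$, under every branching rule. In particular,*

$$
N(\varepsilon)\ge\kappa\,(mn)^{(p-1)/8}L^{-3(p-1)/2}\qquad\text{for }0<\varepsilon\le\rho .
$$

*Proof.* The upper bound is Lemma 4(ii). For the lower bound, rescale $T$ so that $\Psi^*=0$. Put $\sigma=\varepsilon+\rho$, which we may take to be small, and let $R_1=\kappa\ln(n/m)$ be the radius in Theorem 3. For $|z'|\le R_1$, Theorem 3 and Lemma 1 give

$$
\mathbf 1^Ty(z')\le p+C\sigma,\qquad\prod_jy_j(z')\ge1,\qquad|y(z')-\mathbf 1|\le C_1\sqrt\sigma. \tag{10}
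$$

Fix a certificate and a point $z\in H$ with $|z|\le R_1-1$. The point $e^{-\sigma}e^{-z}$ has $\Psi=-p\sigma<-\varepsilon$. So some halfspace $\{t:\nu^Tt\ge\beta\}$ of the certificate excludes it. We show that $\nu$ determines $z$ up to $O(\sqrt\sigma)$.

Put $v_j=\nu_je^{-z_j}$, and write $v=\mu\mathbf 1+v'$ with $v'\in H$. Choose $d\in H$ of length $(C_1+2)\sqrt\sigma$ in the direction of $v'$, or in any direction if $v'=0$. Let

$$
q_j=e^{z_j}t_j(z+d)=e^{-d_j}y_j(z+d).
$$

By (10), $q=y(z+d)-d+O(\sigma)$ and $\prod_jq_j\ge1$. For small $\sigma$, it follows that

$$
p\le\mathbf 1^Tq\le p+C\sigma,\qquad v'^Tq=v'^T(q-\mathbf 1)\le-\sqrt\sigma\,|v'|.
$$

The halfspace excludes $e^{-\sigma}e^{-z}$ and contains $t(z+d)\in T$. Therefore

$$
\mu pe^{-\sigma}<\beta\le v^Tq\le\mu\,\mathbf 1^Tq-\sqrt\sigma\,|v'| .
$$

Since $0<\mathbf 1^Tq-pe^{-\sigma}\le C\sigma$, this forces $\mu>0$ and $|v'|\le C\mu\sqrt\sigma$. Thus $\nu_j=\mu e^{z_j}(1+O(\sqrt\sigma))>0$, and

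$$
|z-\Pi\ln\nu|\le C\sqrt\sigma .
$$

Each halfspace therefore accounts only for the points $z$ in one ball of radius $C\sqrt\sigma$ in $H$. These balls must cover the ball of radius $R_1-1$. Comparing $(p-1)$-dimensional volumes gives the lower bound on $S(\varepsilon)$. This bound tends to infinity with $n$, so Lemma 4(i) transfers it to $N(\varepsilon)$. ∎

**Remark 2.** For $\rho\le\varepsilon\le\varepsilon_0$, the two bounds agree up to a constant. By Lemma 4(ii), no instance whose ranges have ratio at most $(n/m)^2$ needs a certificate of larger order.

The lower bound is not restricted to rectangles. The proof of Lemma 4(i) applies to any covering of $T^0$ by polytopes with affine underestimators, including simplicial partitions.

## 4. Consequences for Numerical Experiments

The iteration bound derived in [1, Theorem 4 and (56)] is

$$
\sum_{j=1}^p\Big\lceil\log_2\frac{p\,\bar k\,(u_j^0-l_j^0)}{\varepsilon}\Big\rceil ,
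$$

where $\bar k\le1/\min_jl_j^0$ is the largest initial secant slope. The argument given there counts the bisections along a single branch of the tree.

For $m\le n/L^{3p}$ and $\varepsilon=\rho$, Lemma 3(iii) shows that this expression is $O(\ln n)$, while Theorem 4 requires at least $n^{(p-1)/8-o(1)}$ iterations. So the expression does not bound the total number of iterations, even on typical instances of the same generator.

On the other hand, all sizes in Table 2 of [1] have $m=n/2$. For that shape, Theorem 2 shows that logarithmic growth holds on average, with no dependence on the size of the problem. This agrees with the slow growth in the number of iterations reported there.

Two practical points follow. By Theorem 1, large instances of (RP) say little about the ability of a method to find a nearly optimal solution, since one linear program does so. By Theorems 2 and 4, they test its ability to prove optimality very differently according to the ratio $m/n$. Our results are asymptotic, and we make no numerical prediction for the particular sizes used in [1].

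## 5. Conclusion

For fixed $p$, the random problem (RP) is easy to solve approximately, but the cost of proving optimality depends on the shape of its constraint matrix. Outside the exceptional events described above, image space branch and bound is logarithmic in expectation when $m\ge n/2$. When $m\le n/(\ln n)^{3p}$, certificates have worst-case size for $\rho\le\varepsilon\le\varepsilon_0$.

We have not determined the complexity for $n/(\ln n)^{3p}<m<n/2$, nor whether the exponent $(p-1)/8$ is sharp for $\varepsilon<\rho$. The second random test problem of [1], whose variables have no upper bounds, also remains to be analyzed.

## References

[1] H. Zhou, G. Li, X. Gao, and Z. Hou, "Image space accelerating algorithm for solving a class of multiplicative programming problems," *Mathematical Problems in Engineering*, 2022.

[2] B. Zhang, Y. Gao, X. Liu, and X. Huang, "Output-space branch-and-bound reduction algorithm for a class of linear multiplicative programs," *Mathematics*, vol. 8, article 315, 2020.

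[3] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *Journal of Global Optimization*, vol. 9, pp. 113–119, 1996.

[4] T. Kuno, Y. Yajima, and H. Konno, "An outer approximation method for minimizing the product of several convex functions on a convex set," *Journal of Global Optimization*, vol. 3, pp. 325–335, 1993.

[5] V. Goyal and R. Ravi, "An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set," *Operations Research Letters*, vol. 41, pp. 191–196, 2013.

[6] H. Jiao, W. Wang, J. Yin, and Y. Shang, "Image space branch-reduction-bound algorithm for globally minimizing a class of multiplicative problems," *RAIRO Operations Research*, vol. 56, pp. 1533–1552, 2022.

[7] H. Konno, T. Kuno, and Y. Yajima, "Parametric simplex algorithms for a class of NP-complete problems whose average number of steps is polynomial," *Computational Optimization and Applications*, vol. 1, pp. 227–239, 1992.

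[8] J. A. Kelner and E. Nikolova, "On the hardness and smoothed complexity of quasi-concave minimization," in *Proceedings of FOCS*, 2007.

[9] A. Wechsung, S. D. Schaber, and P. I. Barton, "The cluster problem revisited," *Journal of Global Optimization*, vol. 58, pp. 429–438, 2014.

[10] A. Frieze and T. Tkocz, "A randomly weighted minimum spanning tree with a random cost constraint," arXiv:1905.01229.

[11] A. Frieze, W. Pegden, G. Sorkin, and T. Tkocz, "Minimum-weight combinatorial structures under random cost-constraints," arXiv:1910.08977.

[12] Y. Yu, "Some stochastic inequalities for weighted sums," *Bernoulli*, vol. 17, pp. 1044–1053, 2011.

[13] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," in *Proceedings of STOC*, pp. 343–352, 2004.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

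[15] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, pp. 227–236, 1974.

[16] A. K. H. Kim and R. J. Samworth, "Global rates of convergence in log-concave density estimation," *Annals of Statistics*, vol. 44, pp. 2756–2779, 2016.
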